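# The Computational Price of Worst-Slab Coverage: Exact Length Limits for Efficient Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-slab coverage is a standard measure of the conditional validity of conformal methods. In dimension $d$ it can be guaranteed at oracle length once the sample size $n$ is much larger than $d$, but the known constructions search over all directions. We determine what this guarantee costs in polynomial time. For Gaussian covariates, a location-scale response and $n=d^\kappa$ with $\kappa$ not an integer, the optimal limiting length is a constant $L_{\lfloor\kappa\rfloor}$ defined by a one-dimensional moment problem. It is approached arbitrarily closely by moment-certified rank calibration (MCRC), which is valid in finite samples for every distribution. The matching lower bound is unconditional for statistical query procedures, and holds for all polynomial-time procedures under the hidden-direction hardness conjecture. When $\kappa<3$, the optimum equals the length of the trivial method that shrinks the marginal miscoverage by the slab probability. For large $\kappa$, the excess over the oracle decays as $\kappa^{-1/2}$, with an explicit constant. For general covariates, subexponential hardness of learning with errors makes the trivial method optimal at every polynomial sample size, even if coverage is required only on halfspaces or balls.

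## 1 Introduction

Conformal prediction controls coverage on average over the covariates. To assess how coverage varies with them, it is common to report worst-slab coverage (WSC), the lowest coverage over slabs of probability at least $\delta$ [Cauchois et al., 2021]. The RLR-CHR method of Li and He [2026] is a recent example. It standardizes residuals, calibrates their ranks along one fitted coordinate, and obtains short intervals with empirical WSC near nominal on most datasets. Its conditional guarantee requires the coordinate to capture how the score distribution changes, and its authors suggest learning a better coordinate when the fitted scale does not.

This raises a basic question: can any practical method guarantee WSC while keeping oracle length? Barber et al. [2021] proved that coverage $1-\alpha$ on *all* sets of probability at least $\delta$ permits only a trivial solution, essentially marginal calibration at miscoverage $\alpha\delta$. They also showed that classes of small VC dimension, such as slabs and balls, escape this obstruction. Their construction takes a supremum over the class, and they left open whether it can be computed or approximated efficiently, even for balls.

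We show that the obstruction returns for efficient procedures, and for Gaussian covariates we find its exact size. There are three contributions.

- **Method.** MCRC checks low-order covariate moments within blocks of score ranks and then selects a calibration level. It runs in polynomial time and guarantees WSC for every distribution.
- **Exact limits.** Under a hardness conjecture, we identify the optimal length at each sample size $n=d^\kappa$ with non-integer $\kappa$. With unlimited computation, the optimum drops from trivial to oracle at $n\asymp d$. With polynomial computation it stays trivial until $n\approx d^3$, changes only at integer powers of $d$, and never reaches the oracle.
- **General covariates.** Under a cryptographic assumption, appending irrelevant covariates to any regression problem forces every efficient valid procedure to have the trivial length. This answers the question of Barber et al. negatively in high dimensions.

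### 1.1 Related work

Efficient conditional guarantees are available for finitely many groups and for linear or kernel classes of weights [Jung et al., 2023, Gibbs et al., 2025]. Statistical limits have been studied by Areces et al. [2024], Duchi [2025] and, under smoothness, Ohn [2026]. These limits do not account for running time.

Auditing subgroups is closely tied to agnostic learning [Kearns et al., 2018, Hébert-Johnson et al., 2018], and auditing halfspaces is hard even for Gaussian covariates [Hsu et al., 2024]. Such results give no length bound by themselves, because a procedure can cover every slab without finding any. For agnostic learning of Gaussian halfspaces to error $\epsilon$, the complexity is known to be roughly $d^{\Theta(1/\epsilon^2)}$ in the statistical query sense [Diakonikolas et al., 2021a]. Our bounds match in both the exponent of $d$ and the limiting length.

Several tools come from that literature. Checking Gaussian moments before trusting an algorithm is the idea of testable learning [Rubinfeld and Vasilyan, 2023, Gollakota et al., 2023]. Hiding a moment-matching law along a random direction is due to Diakonikolas et al. [2017]. The conversion of lattice ciphertexts into halfspaces follows Diakonikolas et al. [2022] and Tiegel [2023].

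Section 2 defines the moment problem and the method, Section 3 states the results, Section 4 evaluates them in two examples, and Section 5 concludes. Appendix A contains the proofs.

## 2 Methodology

### 2.1 Background

Let $(X_i,Y_i)$, $i\le n+1$, be i.i.d. from a distribution $P$ on $\mathbb R^d\times\mathbb R$, and let $\mathcal D_n$ denote the first $n$ pairs. Fix $\alpha,\delta\in(0,1)$. A slab is a set $S_{v,I}=\{x:v^\top x\in I\}$, where $\|v\|=1$ and $I$ is a closed, possibly unbounded interval with nonempty interior. A possibly randomized procedure $\widehat C$ is **valid** if, for every $P$,

$$\mathrm{WSC}_\delta:=\inf_{\text{slabs }S:\ P(X\in S)\ge\delta}\mathbb P\big(Y_{n+1}\in\widehat C(X_{n+1})\mid X_{n+1}\in S\big)\ \ge\ 1-\alpha. \tag{1}$$

It is **efficient** if membership $y\in\widehat C(x)$ is decided from $(\mathcal D_n,x,y)$ by randomized circuits of size polynomial in $n$ and $d$. This includes the cost of model fitting.

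The trivial valid method returns the empty set with probability $t\in[0,\alpha]$, and otherwise a set with marginal miscoverage $a(t)=\delta(\alpha-t)/(1-t)$. Let $L_P(p)$ be the infimal expected length of a randomized band with marginal coverage at least $p$ when $P$ is known. The best trivial length is

$$L_P^{\rm triv}=\inf_{0\le t\le\alpha}(1-t)\,L_P\big(1-a(t)\big). \tag{2}$$

This is the lower bound of Barber et al. [2021, Theorem 2] for coverage on all measurable sets.

Our benchmark is the location-scale model $Y=\mu(X)+\sigma(X)\varepsilon$ with $\varepsilon$ independent of $X$. The error has a fixed unimodal density $f$, and $f(\varepsilon)$ has no atoms. Put $U(y)=\mathbb P(f(\varepsilon)>f(y))$. The oracle rank $U=U(\varepsilon)$ is uniform, and $S^*(p)=\{y:U(y)\le p\}$ is a shortest interval of probability $p<1$.

The length of $S^*(p)$ is $W(p)=\int_0^pW'$, where $W'$ is strictly increasing and $W'(U)=1/f(\varepsilon)$ almost surely. We compare the oracle value $W(1-\alpha)$ with the standardized length

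$$\widehat L=\mathbb E\big[\,|\widehat C(X_{n+1})|/\sigma(X_{n+1})\ \big|\ \mathcal D_n\big].$$

### 2.2 The MCRC approach

#### 2.2.1 A moment problem

Let $\gamma=N(0,1)$, and let $\mathcal A_j$ be the set of probability laws on $\mathbb R$ whose first $2j+1$ moments agree with those of $\gamma$. Define

$$\underline w_j(I)=\inf_{\nu\in\mathcal A_j}\nu(I),\qquad \overline w_j(I)=\sup_{\nu\in\mathcal A_j}\nu(I).$$

A *profile* is a measurable function $\phi:[0,1]\to[0,1]$, where $\phi(p)$ is the probability of excluding a response of rank $p$. Suppose we know only that the projected covariates at each rank have a law in $\mathcal A_j$. The fraction $w(p)$ of them lying in $I$ can then be anywhere between these two bounds. This leads to

$$\mathcal R_j(\phi)=\sup_I\ \sup_{\underline w_j(I)\le w(\cdot)\le\overline w_j(I)}\frac{\int_0^1\phi w}{\max\{\delta,\int_0^1w\}},\qquad L_j=\inf\Big\{\int_0^1(1-\phi)W':\ \mathcal R_j(\phi)\le\alpha\Big\}. \tag{3}$$

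Neither quantity depends on $n$ or $d$.

#### 2.2.2 Certified rank calibration

Fit a real-valued score $s(x,y)$ on a training split. It may be the standardized residual CHR score of Li and He [2026], divided by its number of levels. Sort the $m$ calibration points by $E_i=s(X_i,Y_i)$, breaking ties arbitrarily. Divide them into consecutive blocks $\mathcal B_1,\dots,\mathcal B_T$ of equal size, where $T$ divides $m$.

Let $\Psi_j(x)$ be the vector of orthonormal $d$-variate Hermite polynomials of degree at most $j$, including the constant. A block $\mathcal B$ is *certified* if there are weights $\omega_i\in[0,1]$ with

$$\Big\|\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\omega_i\Psi_j(X_i)\Psi_j(X_i)^\top-\mathrm{Id}\Big\|_{\rm op}\le\epsilon. \tag{4}$$

For fixed $j$, this is a semidefinite program of polynomial size.

**Algorithm 1** MCRC: Moment-Certified Rank Calibration

**Input:** Score $s$; calibration data; test covariate $x$; order $j$; tolerance $\epsilon$; a profile $\phi$ taking values $\phi_1\le\dots\le\phi_T$ on the $T$ equal subintervals of $[0,1]$.

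1. Let $\hat e_t$ be the largest score in $\mathcal B_t$ for $1\le t<T$. Set $\hat e_0=-\infty$ and $\hat e_T=\infty$.
2. If some block is not certified, replace $\phi$ by the indicator of the top $\lfloor T\delta\,\mathcal R_j(\phi)\rfloor$ blocks.
3. Draw $\xi\sim\mathrm{Unif}(0,1)$ and set $\hat t=\#\{t:\phi_t<\xi\}$.

**Output:** $\widehat C(x)=\{y:s(x,y)\le\hat e_{\hat t}\}$.

The output is an interval whenever the sublevel sets of the score are intervals.

## 3 Theoretical results

We first give the finite-sample guarantee. The constant $K_j$ depends only on $j$ and comes from Lemma 3.

**Theorem 1.** *For every dimension and every fitted score, MCRC is valid provided that*

$$\mathcal R_j(\phi)+\frac2\delta\Big(K_j\epsilon+\frac2{\sqrt m}\Big)\le\alpha. \tag{5}$$

If (5) fails, we let MCRC return $\mathbb R$. To study length, we let $d\to\infty$ and require a consistent score, with no condition on its rate.

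**Assumption 1.** The location-scale model holds with $X\sim N(0,I_d)$. For a new observation, $s(X,Y)-U\to0$ in probability. For each $p\in(0,1)$, the expectation of $|\{y:s(X,y)\le p\}|/\sigma(X)$ given the training split converges in probability to $W(p)$.

**Theorem 2.** *Fix $j\ge0$ and $\zeta>0$. There are $T,\epsilon,\phi$, independent of $d$, such that (5) holds for all large $m$ and, under Assumption 1 with $m\ge d^j\log^3d$,*

$$\widehat L\le L_j+\zeta+o_{\mathbb P}(1).$$

The matching lower bound holds already at the simplest distribution $P_0$, under which $X\sim N(0,I_d)$ and $Y\sim f$ are independent. The procedure may know $f$.

Call a law $\nu$ *regular* if $d\nu/d\gamma$ is bounded above and away from zero. Let $N_{v,\nu}$ be the law on $\mathbb R^d$ with marginal $\nu$ along $v$ and an independent standard Gaussian on $v^\perp$.

**Assumption 2 (hidden direction).** Fix $j\ge0$, $c>0$ and regular $\nu_0,\nu_1\in\mathcal A_j$. Draw $v$ uniformly from the sphere, and then at most $d^{j+1-c}$ observations from each of $N_{v,\nu_0}$ and $N_{v,\nu_1}$. Circuits of polynomial size distinguish these data from standard Gaussian data with advantage $o(1)$.

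This is the conjectured hardness of Gaussian single-index models with generative exponent at least $2j+2$. To see the connection, assign a Gaussian vector label $b\in\{0,1\}$ with probability proportional to $(d\nu_b/d\gamma)(v^\top x)$, and a third label otherwise. The conjecture is supported by statistical query and low-degree lower bounds [Diakonikolas et al., 2017, Damian et al., 2024] and, for one hidden law, by sum-of-squares lower bounds [Diakonikolas et al., 2024].

Two cases of our lower bound need no conjecture. A *statistical query procedure* accesses $P$ only by adaptively requesting expectations of functions with values in $[-1,1]$, each answered to accuracy $n^{-1/2}$. It must satisfy (1) for all such answers, and we evaluate its length when the answers are exact.

**Theorem 3.** *Let $\widehat C$ be valid, and fix $j\ge0$ and $c\in(0,1)$. Suppose that one of the following holds.*

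- *(a) $j=0$ and $n=o(d)$.*
- *(b) $n\le d^{j+1-c}$, and $\widehat C$ is a statistical query procedure making polynomially many queries.*
- *(c) $n\le d^{j+1-c}$, $\widehat C$ is efficient, and Assumption 2 holds.*

*Then, under $P_0$, $\liminf\mathbb E\widehat L\ge L_j$. Moreover, $\widehat L\le L+o_{\mathbb P}(1)$ is impossible for any $L<L_j$.*

Under Assumption 2, Theorems 2 and 3 show that **the optimal limiting length of an efficient valid procedure with $n=d^\kappa$ observations is exactly $L_{\lfloor\kappa\rfloor}$**, for every non-integer $\kappa>0$.

The two bounds meet for a simple reason. About $d^j$ observations certify $2j$ moments in all directions, while hiding from $d^{j+1-c}$ observations requires $2j+1$ matching moments. The extra odd moment is no constraint, since a negligible mass far from the origin can set it to any value.

The next result describes the nonincreasing sequence $L_j$. Let $c_\delta$ satisfy $\gamma([-c_\delta,c_\delta])=\delta$.

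**Theorem 4.**

- *(a) $L_0=L_1=L_2=\inf_{0\le t\le\alpha}(1-t)W(1-a(t))$, the trivial length.*
- *(b) If $\delta<2/3$ and $f$ has unbounded support, then $L_3<L_2$.*
- *(c) If $W'$ is continuous at $1-\alpha$, then $L_j>W(1-\alpha)$ for every $j$, and*

$$\lim_{j\to\infty}\sqrt j\,\big(L_j-W(1-\alpha)\big)=\frac{\sqrt{2\pi}\,e^{-c_\delta^2/2}}{\delta}\,\alpha(1-\alpha)\,W'(1-\alpha).$$

**Remark 1.** The price is computational once $n/d\to\infty$. Replace (4) by an exhaustive check that, for every slab, the fractions of the $T$ blocks lying in it differ by at most $\epsilon$. The proof of Theorem 1 then applies with constant $w$, so $\int\phi$ replaces $\mathcal R_j(\phi)$. Under Assumption 1 the check passes with probability tending to one, by the VC inequality, and the length approaches $W(1-\alpha)$. This agrees with Barber et al. [2021, Theorem 5].

We can also describe methods that keep the oracle length and give up the guarantee.

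**Corollary 1.** *Suppose Assumption 2 holds and $n\le d^{3-c}$. Let $\widehat C$ be any efficient procedure that recovers the oracle under $P_0$, meaning $\mathbb P(Y_{n+1}\in\widehat C(X_{n+1})\triangle S^*(1-\alpha))\to0$. For every $\zeta>0$ and all large $d$, there is a distribution under which $Y$ depends on $X$ only through one linear coordinate and*

$$\mathrm{WSC}_\delta\le(1-\alpha/\delta)_++\zeta.$$

This applies to any version of RLR-CHR that learns its coordinate in polynomial time and recovers the oracle under $P_0$. A sufficient coordinate exists in these examples, but the method cannot use it. When the hidden direction is random, no efficient audit with $d^{3-c}$ observations distinguishes them from $P_0$. In particular, a search over random slabs does not.

Gaussian covariates allow some improvement with more data. For general covariates even this is lost.

**Assumption 3 (learning with errors).** There are $c>1/2$, polynomially bounded moduli $q=q(k)>4$, and integer errors $\chi$ with $\mathbb P(|\chi|>q/8)\to0$, for which the following holds as $k\to\infty$. Draw one secret $\mathbf s$ uniformly from $\{0,1\}^k$. Circuits of size $2^{k^c}$ distinguish independent pairs $(\mathbf a,\mathbf a^\top\mathbf s+\chi\bmod q)$, with $\mathbf a$ uniform in $\mathbb Z_q^k$, from uniform pairs with advantage $o(1)$.

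This is subexponential hardness of the problem of Regev [2009] with a binary secret. Brakerski et al. [2013] reduce the usual form to this one.

**Theorem 5.** *Under Assumption 3, there are distributions $\Pi_d$ on $\mathbb R^d$ with the following property. Let $P$ be any fixed distribution of $(X^0,Y)$, and set $X=(X^0,Z)$, where $Z\sim\Pi_d$ is independent of $(X^0,Y)$. Let $n$ be at most polynomial in $d$. Every efficient procedure that satisfies (1) with halfspaces in place of slabs, or with Euclidean balls in place of slabs, has*

$$\liminf_{d\to\infty}\mathbb E|\widehat C(X_{n+1})|\ge L_P^{\rm triv}.$$

Halfspaces are slabs, so this includes all efficient valid procedures.

## 4 Examples

We evaluate the formulas at $\alpha=\delta=0.1$, the values used by Li and He [2026]. The objective in Theorem 4(a) is convex in $t$, with derivative $0.09\,W'(0.99)-W(0.99)$ at zero. This is positive for both errors below, so the trivial length is $W(0.99)$.

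| Error law | Oracle length | Optimal efficient length, $\kappa<3$ | Ratio | Limit in Theorem 4(c) |
|---|---|---|---|---|
| Standard Gaussian | 3.29 | 5.15 | 1.57 | 21.7 |
| Unit exponential | 2.30 | 4.61 | 2.00 | 22.4 |

Under Assumption 2 and for $\kappa<3$, guaranteeing 90% WSC efficiently therefore costs as much length as a 99% marginal interval. By Corollary 1, an efficient method that recovers the 90% oracle interval can have WSC arbitrarily close to zero.

## 5 Conclusion

Restricting conditional coverage to slabs removes the statistical obstruction but leaves a computational one. For Gaussian covariates its size is given by a classical moment problem, and MCRC is optimal. For general covariates it is as large as the obstruction for all measurable sets.

The lower bounds for arbitrary efficient procedures rest on Assumptions 2 and 3, and by Remark 1 they cannot be purely statistical. We have not determined the transitions at $n\asymp d^j$, or the exact price for other covariate laws.

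## A Technical details and proofs

### A.1 Setup and notation

Let $h_r$ be the orthonormal Hermite polynomials for $\gamma$, and let $G\sim N(0,I_d)$. For unit vectors $u,v$,

$$\mathbb E\,h_r(u^\top G)h_{r'}(v^\top G)=\mathbf 1\{r=r'\}(u^\top v)^r.$$

If $\rho=d\nu/d\gamma$ for a regular $\nu\in\mathcal A_j$, then the Hermite coefficients of $\rho$ of orders $1,\dots,2j+1$ vanish, and $\int\rho^2d\gamma\le\|\rho\|_\infty$. Hence

$$\big|\mathbb E\,\rho(u^\top G)\rho(v^\top G)-1\big|\le\|\rho\|_\infty|u^\top v|^{2j+2}. \tag{A.1}$$

The functional $\mathcal R_j$ is convex and $\delta^{-1}$-Lipschitz in $L^1[0,1]$. It satisfies $\int\phi\le\mathcal R_j(\phi)\le\min\{1,\delta^{-1}\int\phi\}$, where the first inequality uses $I=\mathbb R$.

In (3), $w$ may be replaced by its conditional expectation given $\phi$. Thus $\mathcal R_j(\phi)$ depends only on the distribution of $\phi$. Since $W'$ increases, rearrangement shows that nondecreasing profiles suffice to define $L_j$.

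We use two computational conventions.

- A test may use auxiliary random inputs with any distribution independent of its data. They can be fixed at their most favorable values and built into the circuit.
- Circuits read polynomially many bits of each real input, and numerical steps have exponentially small error. In (4), points of norm above $d$ receive weight zero. The solver accepts only if (4) holds, and always accepts if it holds with $\epsilon/2$.

### A.2 Auxiliary lemmas

**Lemma 1.** *There is a constant $C_j$ with the following property. Let $0<\epsilon<1/C_j$, and let $\tilde\nu$ be a finite positive measure such that*

$$e_r:=\int h_r\,d\tilde\nu-\mathbf 1\{r=0\}\quad\text{satisfies}\quad|e_r|\le\epsilon,\qquad 0\le r\le2j+1.$$

*Then $(1-C_j\epsilon)\tilde\nu+g\gamma\in\mathcal A_j$ for some function $g$ with $C_j\epsilon/2\le g\le2C_j\epsilon$.*

*Proof.* The polynomials $h_0,\dots,h_{2j+1}$ are linearly independent on $[-1,1]$. There are therefore bounded functions $b_r$ supported there with $\int b_rh_{r'}\,d\gamma=\mathbf 1\{r=r'\}$ for $r,r'\le 2j+1$. Set

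$$C_j=2\sum_r\|b_r\|_\infty,\qquad g=C_j\epsilon-(1-C_j\epsilon)\sum_re_rb_r.$$

The bounds on $g$ follow. The resulting measure integrates $h_0$ to one and $h_1,\dots,h_{2j+1}$ to zero. □

**Lemma 2.** *The values $\underline w_j(I)$ and $\overline w_j(I)$ are unchanged if only regular laws in $\mathcal A_j$ are allowed.*

*Proof.* Restrict $\nu\in\mathcal A_j$ to a large interval $[-R,R]$ whose endpoints differ from those of $I$. Partition it into short nondegenerate intervals, each contained in $I$ or in its complement. Spread the mass of each piece uniformly over that piece.

The new measure has a bounded, compactly supported density. Its moments through order $2j+1$ and its mass on $I$ are arbitrarily close to those of $\nu$. Lemma 1 turns it into a regular member of $\mathcal A_j$ with an arbitrarily small change in total variation. □

**Lemma 3.** *There is a constant $K_j$ such that, for every certified block and every slab $S_{v,I}$, the fraction of the block lying in $S_{v,I}$ is within $K_j\epsilon$ of $[\underline w_j(I),\overline w_j(I)]$.*

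*Proof.* By enlarging $K_j$, we may assume $\epsilon$ is small. Let $\hat\nu$ be the empirical law of $v^\top X_i$ over the block, and let $\tilde\nu\le\hat\nu$ be its version weighted by $\omega_i$.

For $r\le j$ we have $h_r(v^\top x)=c_r^\top\Psi_j(x)$ with orthonormal vectors $c_r$. Thus (4) gives

$$\Big|\int h_rh_{r'}\,d(\tilde\nu-\gamma)\Big|\le\epsilon,\qquad r,r'\le j.$$

These products span the polynomials of degree at most $2j$, so $e_r=O(\epsilon)$ for $r\le2j$, with constants depending only on $j$.

Add an atom of mass $|e_{2j+1}/h_{2j+1}(R)|$ at $R$, choosing the sign of $R$ to cancel $e_{2j+1}$. Its effect on the lower moments vanishes as $|R|\to\infty$. Lemma 1 now gives $\nu\in\mathcal A_j$ with $\nu\ge(1-O(\epsilon))\tilde\nu$. The probability laws $\nu$ and $\hat\nu$ dominate a common measure of mass $1-O(\epsilon)$, so $|\nu(I)-\hat\nu(I)|=O(\epsilon)$. □

For a random variable $\phi\in[0,1]$, define its upper tail mean by the standard identity

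$$\mathcal T_\delta(\phi)=\frac1\delta\sup\{\mathbb E[\phi\psi]:0\le\psi\le1,\ \mathbb E\psi=\delta\}=\min_{0\le t\le1}\Big\{t+\frac{\mathbb E(\phi-t)_+}{\delta}\Big\}.$$

**Lemma 4.** *For every $P$,*

$$L_P^{\rm triv}=\inf\Big\{\mathbb E\int\big(1-\phi(X,y)\big)dy:\ 0\le\phi\le1,\ \mathcal T_\delta(\phi(X,Y))\le\alpha\Big\},$$

*and this quantity is continuous in $\alpha\in(0,1)$.*

*Proof.* Suppose a randomized band $C$ has marginal miscoverage at most $a(t)$. Then $\phi(x,y)=t+(1-t)\mathbb P(y\notin C(x))$ is feasible, and its objective is $(1-t)\mathbb E|C(X)|$.

Conversely, let $\phi$ be feasible and let $t\le\alpha$ attain the minimum defining $\mathcal T_\delta$. With $\xi\sim\mathrm{Unif}(t,1)$, the band $\{y:\phi(x,y)\le\xi\}$ has miscoverage $\mathbb E(\phi-t)_+/(1-t)\le a(t)$. Its expected length is at most the objective divided by $1-t$.

This proves the identity. The right side is convex in $\alpha$, and it is finite because a bounded interval contains $Y$ with probability at least $1-\alpha\delta$. It is therefore continuous. □

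### A.3 Finite-sample validity

*Proof of Theorem 1.* Condition on the training split and fix a slab $S=S_{v,I}$ with $p_S:=P(X\in S)\ge\delta$. Let $P_m$ be the empirical calibration law, and put

$$\Delta=\sup_{-\infty\le e\le\infty}\big|(P_m-P)(X\in S,\ E>e)\big|.$$

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variable equal to $E$ on $S$ and to $-\infty$ elsewhere. It gives $\mathbb P(\Delta>z)\le2e^{-2mz^2}$, so $\mathbb E\Delta\le2/\sqrt m$.

Let $\hat w$ be the step function whose $t$-th value is the fraction of $\mathcal B_t$ lying in $S$. Let $\hat\phi$ be the profile in force after Step 2. A calibration point in $\mathcal B_t$ is excluded with probability at most $\hat\phi_t$ over $\xi$, including when scores are tied. Therefore

$$\mathbb P\big(Y_{n+1}\notin\widehat C(X_{n+1}),\,X_{n+1}\in S\mid\mathcal D_n\big)\le\int\hat\phi\hat w+\Delta,\qquad\int\hat w\le p_S+\Delta.$$

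Write $\alpha'=\mathcal R_j(\phi)$. If certification fails, then $\int\hat\phi\hat w\le\delta\alpha'\le\alpha'p_S$. Otherwise, Lemma 3 supplies a function $w$ admissible in (3) with $\|w-\hat w\|_\infty\le K_j\epsilon$, and

$$\int\phi\hat w\le\alpha'\max\Big\{\delta,\int w\Big\}+K_j\epsilon\le\alpha'p_S+\Delta+2K_j\epsilon.$$

Taking expectations, the probability of a miss inside $S$ is at most $\alpha'p_S+2(K_j\epsilon+2/\sqrt m)$. By (5), this is at most $\alpha p_S$. □

### A.4 Proof of Theorem 2

*Step 1: choice of parameters.* Take a feasible nondecreasing profile with objective at most $L_j+\zeta/2$. Mix it, with a small positive weight, with $\mathbf 1\{p>1-\alpha\delta/2\}$. The latter has finite objective and risk at most $\alpha/2$. The mixture has objective at most $L_j+\zeta$ and risk strictly below $\alpha$.

Round the mixture upward on $T$ equal subintervals, setting $\phi_T=1$. This does not increase the objective, and it changes the profile by at most $1/T$ in $L^1$. For large $T$ and small $\epsilon$, condition (5) holds for all large $m$.

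*Step 2: comparison with oracle blocks.* Fix $t$ and let $\mathcal B^*=\{i:(t-1)/T<U_i\le t/T\}$. This set is independent of the calibration covariates and has size $(1+o_{\mathbb P}(1))m/T$.

By Assumption 1, for every $\eta>0$ only $o_{\mathbb P}(m)$ indices satisfy $|E_i-U_i|>\eta$. Since the $U_i$ are uniform, $|\mathcal B_t\triangle\mathcal B^*|=o_{\mathbb P}(m)$, and $\hat e_t\to t/T$ in probability for $1\le t<T$.

*Step 3: certification.* Let $D=\binom{d+j}{j}=\mathbb E\|\Psi_j(G)\|^2$, and define

$$\mathcal G=\{i:\|\Psi_j(X_i)\|^2\le D\log d,\ \|X_i\|\le d\}.$$

Markov's inequality shows that $\mathcal G$ omits $o_{\mathbb P}(m)$ indices. Let $\omega$ be the indicator of $\mathcal B_t\cap\mathcal B^*\cap\mathcal G$.

For fixed $\eta\in(0,1)$, the matrix Chernoff inequality [Tropp, 2012] gives

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_{i\in\mathcal B^*\cap\mathcal G}\Psi_j(X_i)\Psi_j(X_i)^\top\Big)>(1+\eta)|\mathcal B^*|\ \Big|\ \mathcal B^*\Big)\le D\exp\Big(-\frac{\eta^2|\mathcal B^*|}{3D\log d}\Big).$$

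The right side tends to zero because $m\ge d^j\log^3d$. Removing further points cannot increase this eigenvalue.

For the smallest eigenvalue we use truncation, in the spirit of Koltchinskii and Mendelson [2015]. For a unit vector $c$, write $p_c=c^\top\Psi_j$. For fixed $M$, uniformly in $c$,

$$\sum_i\omega_ip_c(X_i)^2\ge\sum_{i\in\mathcal B^*}\min\{p_c(X_i)^2,M\}-o_{\mathbb P}(m).$$

Gaussian hypercontractivity gives $\mathbb Ep_c(G)^4\le9^j$, so each truncated summand has mean at least $1-9^j/M$. The map $z\mapsto\min(z^2,M)$ is $2\sqrt M$-Lipschitz. By symmetrization and contraction, the average over $\mathcal B^*$ deviates from its mean by $O_{\mathbb P}(\sqrt{MD/|\mathcal B^*|})=o_{\mathbb P}(1)$, uniformly in $c$.

Since $\eta$ and $M$ are arbitrary, the left side of (4) is $o_{\mathbb P}(1)$. All $T$ blocks are certified with probability tending to one.

*Step 4: length.* On this event, $\hat t=t$ with probability $\phi_{t+1}-\phi_t$ for $1\le t<T$, and the output is otherwise empty. Assumption 1, nesting and continuity of $W$ yield, in probability,

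$$\widehat L\ \to\ \sum_{t=1}^{T-1}(\phi_{t+1}-\phi_t)W(t/T)=\int(1-\phi)W'\le L_j+\zeta.\qquad\square$$

### A.5 Lower bounds for Gaussian covariates

For any procedure, define its profile under $P_0$ by

$$\phi_d(p)=\mathbb P_{P_0}\big(Y_{n+1}\notin\widehat C(X_{n+1})\mid U(Y_{n+1})=p\big).$$

Fix regular $\nu_0,\nu_1\in\mathcal A_j$ with $\rho_b=d\nu_b/d\gamma$, and a measurable $\psi:[0,1]\to[0,1]$. Let $Q_v$ be the law of $(X,Y)$ generated by

$$Y\sim f,\qquad B\mid Y\sim\mathrm{Bernoulli}\big(\psi(U(Y))\big),\qquad X\mid(Y,B)\sim N_{v,\nu_B}.$$

Under $Q_v$, the conditional law of $Y$ depends on $X$ only through $v^\top X$. For an interval $I$, put $w=(1-\psi)\nu_0(I)+\psi\nu_1(I)$, so that $Q_v(X\in S_{v,I})=\int w$.

**Lemma 5.** *Let $\widehat C$ be a procedure, not necessarily valid, satisfying (a), (b) or (c) of Theorem 3. For $v$ uniform on the sphere, and suitable admissible answers in case (b),*

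$$\mathbb E_v\,\mathbb P_{Q_v}\big(Y_{n+1}\notin\widehat C(X_{n+1}),\ X_{n+1}\in S_{v,I}\big)=\int\phi_dw+o(1).$$

Indistinguishability does not give this directly, because the event involves the hidden direction. We show that a procedure whose errors correlate with the hidden slab would reveal that direction.

*Proof. Step 1: Hermite expansion.* Let $(Y',B')$ be an independent copy of $(Y,B)$. Averaging also over the procedure's randomness, define

$$g_b(x)=\mathbb P\big(Y'\notin\widehat C(x),\ B'=b\mid\mathcal D_n\big).$$

Expand $\rho_b\mathbf 1_I=\sum_rc_{br}h_r$ in $L^2(\gamma)$, noting that $c_{b0}=\nu_b(I)$. Given $\mathcal D_n$ and $v$, the probability of a miss inside the slab is

$$\sum_{b=0}^1\sum_{r\ge0}c_{br}\theta_{br},\qquad\theta_{br}=\mathbb E_G\big[g_b(G)h_r(v^\top G)\big]. \tag{A.2}$$

Bessel's inequality gives $\sum_r\theta_{br}^2\le1$. The coefficients $c_{br}$ are fixed and square summable, so the tails of (A.2) are uniformly small. For data from $P_0$, the expectation of $\sum_bc_{b0}\theta_{b0}$ is exactly $\int\phi_dw$. It therefore suffices to prove:

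- (i) the expectations of $\theta_{b0}$ under $P_0$ and under the mixture over $v$ differ by $o(1)$;
- (ii) under the mixture, $\theta_{br}\to0$ in probability for each fixed $r\ge1$.

Write $h_r(v^\top x)=\langle H_r(x),v^{\otimes r}\rangle$, where $H_r$ is the symmetric Hermite tensor. It satisfies $\mathbb E\|H_r(G)\|_F^2\le d^r$. Put $\Theta=\mathbb E_G[g_b(G)H_r(G)]$, so that $\|\Theta\|_F\le1$ by Bessel's inequality. Viewing $\Theta$ as a $d\times d^{r-1}$ matrix,

$$\theta_{br}^2=\langle\Theta,v^{\otimes r}\rangle^2\le v^\top\Theta\Theta^\top v. \tag{A.3}$$

Such matrices are also used to extract influential directions by Diakonikolas et al. [2021b].

*Step 2: case (c).* Given the two samples in Assumption 2, draw $n$ pairs $(Y_i,B_i)$ and let $X_i$ be the $i$-th point of sample $B_i$. This simulates $Q_v^n$ in the hidden-direction case and $P_0^n$ in the Gaussian case.

Consider the test that accepts when $Y'\notin\widehat C(G)$ and $B'=b$. It is efficient and has acceptance probability $\mathbb E\theta_{b0}$. This proves (i).

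For (ii), estimate $\Theta$ by averaging $\mathbf 1\{Y'\notin\widehat C(G),B'=b\}H_r(G)$ over $d^{r+1}$ independent simulations, keeping $\mathcal D_n$ fixed. This takes polynomial time, uses no further data, and gives $\mathbb E\|\widehat\Theta-\Theta\|_F^2\le1/d$.

Draw a unit eigenvector $u$ of $\widehat\Theta\widehat\Theta^\top$ with probability proportional to its eigenvalue, choosing $u$ arbitrarily if $\widehat\Theta=0$. Otherwise,

$$\mathbb E\big[(u^\top v)^2\mid\widehat\Theta,v\big]=v^\top\widehat\Theta\widehat\Theta^\top v\,/\,\|\widehat\Theta\|_F^2.$$

If (ii) fails, (A.3) gives an $\eta>0$ with $\mathbb P(|u^\top v|\ge\eta)\ge\eta$ along a subsequence. This is impossible if $\nu_0=\nu_1=\gamma$, because then $u$ and $v$ are independent.

In the remaining case, choose $b'$ and $r'\ge1$ with $\beta=\int h_{r'}\,d\nu_{b'}\ne0$. Average $h_{r'}(u^\top X)$ over $n'=\lceil\log d\rceil$ fresh points of sample $b'$. Given $u$ and $v$, this average has mean $\beta(u^\top v)^{r'}$ in the hidden-direction case and mean zero in the Gaussian case. Its variance is $O(1/n')$ in both. Accepting when its absolute value exceeds $(n')^{-1/4}$ has advantage at least $\eta-o(1)$ along the subsequence. This contradicts Assumption 2.

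*Step 3: case (a).* Let each of the two samples have size $n''=n+n'=o(d)$. By (A.1), the second moment of their mixture likelihood ratio against Gaussian data is at most

$$\mathbb E\exp\{Cn''(u^\top v)^2\}\le(1-2Cn''/d)^{-1/2}\to1.$$

Here $u,v$ are independent and uniform, and we used that the even moments of $\sqrt d\,u^\top v$ are at most the Gaussian ones. The total variation distance thus tends to zero. Step 2 applies with arbitrary tests, without any condition on running time.

*Step 4: case (b).* We use the correlation argument of Feldman et al. [2017]. Let $\tau=n^{-1/2}$ and $\Lambda_v=dQ_v/dP_0$. Conditioning on $Y$ and using (A.1) gives $|\mathbb E_{P_0}\Lambda_u\Lambda_v-1|\le C|u^\top v|^{2j+2}$.

Fix a query $g$, and let $A$ be the set of $v$ with $\mathbb E_{Q_v}g-\mathbb E_{P_0}g>\tau$. Suppose $\mathbb P(A)>0$. By Cauchy–Schwarz and the spherical tail bound, for every $z>0$,

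$$\tau^2\le\big\|\mathbb E[\Lambda_v-1\mid v\in A]\big\|_{L^2(P_0)}^2\le Cz^{2j+2}+\frac{2Ce^{-dz^2/2}}{\mathbb P(A)}.$$

Choose $z$ so that $Cz^{2j+2}=\tau^2/2$. Then $\mathbb P(A)\le4Cn\exp(-c'd^{c/(j+1)})$ for some $c'>0$. The same bound holds for deviations below $-\tau$.

Under $Q_v$, answer each query by its $P_0$ expectation whenever that is admissible, and exactly otherwise. Condition on the procedure's randomness and take a union bound over the queries it makes under $P_0$. Except with probability $o(1)$, the output coincides with the output under $P_0$, so we may substitute the latter.

For that output (i) is immediate. Also $\Theta$ is independent of $v$, so (A.3) gives $\mathbb E\theta_{br}^2\le1/d$, proving (ii). □

*Proof of Theorem 3.* Suppose that $\mathbb E\widehat L\le L+o(1)$ or $\widehat L\le L+o_{\mathbb P}(1)$ along a subsequence. Pass to a further subsequence on which $\phi_d$ converges weak-\* in $L^\infty[0,1]$ to a profile $\phi$.

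For $p_0<1$, the length of $\widehat C(X_{n+1})\cap S^*(p_0)$ is bounded by $W(p_0)$ and has expectation $\int_0^{p_0}(1-\phi_d)W'$. Either hypothesis therefore gives $\int_0^{p_0}(1-\phi)W'\le L$. Letting $p_0\uparrow1$, we obtain $\int(1-\phi)W'\le L$.

Under $Q_v$, the law of $v^\top X$ has no atoms. A slab $S_{v,I}$ of probability below $\delta$ can thus be enlarged to have probability exactly $\delta$. Validity consequently bounds the probability of a miss inside $S_{v,I}$ by $\alpha\max\{\delta,\int w\}$. By Lemma 5,

$$\int\phi w\le\alpha\max\Big\{\delta,\int w\Big\}.$$

By Lemma 2, as $\nu_0,\nu_1,\psi$ vary, these functions $w$ uniformly approximate every function admissible in (3). Hence $\mathcal R_j(\phi)\le\alpha$, and $L\ge L_j$. □

### A.6 Proof of Theorem 4 and Corollary 1

*Part (a).* Take $I=[-1,1]$. Place mass $1/2$ at each of $\pm b$ and mass $R^{-4}$ at each of $\pm R$. With either $b=1$ or $b=1+1/R$, the moments of orders $0,\dots,5$ tend to $1,0,1,0,3,0$ as $R\to\infty$.

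The mass of $I$ is one in the first case and zero in the second. Lemma 1 gives $\overline w_2(I)=1$ and $\underline w_2(I)=0$. Thus, for $j\le2$, every $w:[0,1]\to[0,1]$ is admissible and $\mathcal R_j=\mathcal T_\delta$.

Apply Lemma 4 to the law of $\varepsilon$ with no covariates. Here $L_P=W$ by the Neyman–Pearson lemma. Functions of $U$ suffice in that lemma, since conditioning on $U$ preserves the objective on $\{f>0\}$ and does not increase $\mathcal T_\delta$. This proves (a).

*Part (b).* Suppose $\nu\in\mathcal A_3$ assigns mass greater than $1-\eta$ to $I=[b_-,b_+]$, where $\eta<1/2$. Chebyshev's inequality gives $b_+\ge-2$. If $b_+<\sqrt3$, the first five moments give

$$6(\sqrt3-b_+)=\int(z-b_+)z^2(z+\sqrt3)^2\,d\nu(z)\le C\eta^{1/6}.$$

For the last inequality, discard $z\le b_+$ and apply Hölder's inequality with the sixth moment. The same argument applies to $-b_-$.

By Chebyshev's inequality again, $\overline w_3(I)>1-\eta$ implies $\underline w_3(I)\ge2/3-O(\eta^{1/6})$. Fix $\eta$ so small that this bound exceeds some $\delta'>\delta$. Considering the two possibilities for $\overline w_3(I)$, we get for every $a\in(0,1)$

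$$\mathcal R_3(\mathbf 1_{(1-a,1]})\le\max\{a(1-\eta)/\delta,\ a/\delta'\}<a/\delta.$$

Unbounded support implies $W(p)\to\infty$ as $p\uparrow1$, so the infimum in (a) is attained at some $t<\alpha$. By convexity, the optimal profile $t+(1-t)\mathbf 1_{(1-a(t),1]}$ has $\mathcal R_3<\alpha$. Mixing it slightly with the constant profile $1$ keeps it feasible and strictly reduces its objective.

*Part (c).* Let $\lambda_j(z)=1/\sum_{r=0}^jh_r(z)^2$, with $\lambda_j(\pm\infty)=0$. We use two classical facts [Akhiezer, 1965, Chapters 1–2].

- The Chebyshev–Markov–Stieltjes inequalities give $\nu(-\infty,z]-\nu'(-\infty,z)\le\lambda_j(z)$ for all $\nu,\nu'\in\mathcal A_j$.
- The Gauss rule, which puts mass $\lambda_j(z)$ at each zero $z$ of $h_{j+1}$, belongs to $\mathcal A_j$.

Mehler's formula states that $\sum_rh_r(z)^2\varrho^r=(1-\varrho^2)^{-1/2}e^{z^2\varrho/(1+\varrho)}$. Letting $\varrho\uparrow1$, Karamata's Tauberian theorem yields

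$$\sqrt j\,\lambda_j(z)\to\sqrt{\pi/2}\;e^{-z^2/2}. \tag{A.4}$$

The Hermite recurrence gives $(1/\lambda_j)'=2z(h_{j-1}^2+h_{j-3}^2+\cdots)$. Hence $\lambda_j$ decreases in $|z|$, and the convergence in (A.4) is uniform on $\mathbb R$.

Put $\Gamma=\sqrt{2\pi}\,e^{-c_\delta^2/2}/\delta$, $\bar\phi=\int\phi$ and $\mathsf D(\phi)=\int(\phi-\bar\phi)_+$. We claim that, uniformly in $\phi$,

$$\mathcal R_j(\phi)=\bar\phi+\frac{\Gamma+o(1)}{\sqrt j}\,\mathsf D(\phi). \tag{A.5}$$

For $I=[b_-,b_+]$, the gap $g_j(I)=\overline w_j(I)-\underline w_j(I)$ is at most $\lambda_j(b_-)+\lambda_j(b_+)$. Every admissible $w$ satisfies

$$\int\phi w\le\bar\phi\int w+g_j(I)\,\mathsf D(\phi). \tag{A.6}$$

Equality holds when $w=\overline w_j(I)$ on $\{\phi>\bar\phi\}$ and $w=\underline w_j(I)$ elsewhere.

If $\overline w_j(I)\le\delta$, the ratio in (3) is at most $\bar\phi$. Otherwise $\gamma(I)\ge\delta-O(j^{-1/2})$, because $\gamma\in\mathcal A_j$. The Gaussian density, as a function of the distribution function, is concave and symmetric. So, for given $\gamma(I)$, the sum $e^{-b_-^2/2}+e^{-b_+^2/2}$ is largest for the centered interval, and this maximum decreases with $\gamma(I)$. It follows that $g_j(I)\le(\delta\Gamma+o(1))/\sqrt j$, which gives the upper bound in (A.5).

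For the lower bound, fix $c'>c_\delta$. The Gauss rules converge weakly to $\gamma$, so they have nodes $z_j\to c'$. Take $I_j=[-z_j,z_j]$. Moving the two endpoint atoms slightly outward and applying Lemma 1 shows that $g_j(I_j)\ge2\lambda_j(z_j)$. Both $\underline w_j(I_j)$ and $\overline w_j(I_j)$ tend to $\gamma([-c',c'])>\delta$. Use the equality case of (A.6) and let $c'\downarrow c_\delta$. This proves (A.5).

By (A.5), the profile $\mathbf 1_{(1-a_j,1]}$ is feasible for some $a_j=\alpha-(\Gamma\alpha(1-\alpha)+o(1))/\sqrt j$. Its objective is $W(1-a_j)$, which gives the required upper bound on $L_j$.

For the converse, let $\phi^*=\mathbf 1_{(1-\alpha,1]}$. Every profile satisfies

$$\int(1-\phi)W'-W(1-\alpha)=W'(1-\alpha)(\alpha-\bar\phi)+\int|\phi-\phi^*|\,\big|W'-W'(1-\alpha)\big|.$$

Take feasible profiles whose objectives are within $1/j$ of $L_j$. Both terms on the right are nonnegative, and their sum tends to zero. Since $W'$ is strictly increasing, these profiles converge to $\phi^*$ in $L^1$. Thus $\mathsf D(\phi)\to\alpha(1-\alpha)$, and (A.5) gives $\alpha-\bar\phi\ge(\Gamma\alpha(1-\alpha)+o(1))/\sqrt j$.

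This proves the limit. As $L_j$ is nonincreasing, it also proves $L_j>W(1-\alpha)$ for every $j$. □

*Proof of Corollary 1.* Oracle recovery implies $\phi_d\to\phi^*$ in $L^1$. Take $I=[-1,1]$ and $\psi=\phi^*$. By the proof of part (a) and Lemma 2, for any $\eta>0$ there are regular $\nu_0,\nu_1\in\mathcal A_2$ with $\nu_0(I)\le\eta$ and $\nu_1(I)\ge1-\eta$.

By Lemma 5, for some $v$ the probability of a miss inside $S_{v,I}$ is at least $\alpha(1-\eta)-o(1)$. The slab has probability at most $\alpha+\eta$. Enlarge it to probability $\delta$ if necessary. Its conditional miscoverage is at least

$$\frac{\alpha(1-\eta)-o(1)}{\max\{\delta,\alpha+\eta\}}.$$

Taking $\eta$ small completes the proof. □

### A.7 Proof of Theorem 5

*Step 1: the irrelevant covariates.* Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Let $Z(\mathbf a,b)$ list all monomials of degree at most $r=\lceil4\sqrt k\log k\rceil+1$ in the coordinates of $(\mathbf a,b)/q$. There are at most $(k+2)^r$ of them.

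Choose the largest $k$ with $(k+2)^r\le d$, and pad $Z$ with zeros. Let $\Pi_d$ be its law for uniform $(\mathbf a,b)\in\mathbb Z_q^{k+1}$. Since $\log d=O(\sqrt k\log^2k)$, every polynomial in $d$ is eventually smaller than $2^{k^c}$.

*Step 2: a halfspace decodes a hidden label.* Given a bit $B$, draw $\mathbf a$ and $\chi$ independently and set

$$b=\mathbf a^\top\mathbf s+\chi+B\lfloor q/2\rfloor\bmod q.$$

Consider the real number $z=(b-\mathbf a^\top\mathbf s)/q$. With probability $1-o(1)$, its distance from $\mathbb Z+B/2$ is at most $1/8+1/(2q)<1/4$.

The variance of $\mathbf a^\top\mathbf s/q$ is at most $k/12$. By Chebyshev's inequality, $z$ lies with probability $1-o(1)$ in an interval of length $2\sqrt k\log k$ determined by $\mathbf s$. Both statements are uniform in $\mathbf s$ and $B$.

Take the polynomial with simple roots at the points of $1/4+\mathbb Z/2$ in this interval. With a suitable overall sign, on the two preceding events it is positive at $z$ exactly when $B=1$. Its degree is at most $r$, so it is an affine function of $Z(\mathbf a,b)$. We obtain an open halfspace $H_{\mathbf s}$ whose indicator equals $B$ with probability $1-o(1)$.

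*Step 3: coverage on arbitrary subgroups.* For data distributed as in the theorem, put

$$\phi_d(x,y)=\mathbb P\big(y\notin\widehat C(x,Z)\big),\qquad Z\sim\Pi_d.$$

Fix $\delta'\in(\delta,1)$ and any functions $\psi_d(x,y)\in[0,1]$ with $\mathbb E_P\psi_d=\delta'$. Define $Q_{\mathbf s}$ by drawing $(X^0,Y)\sim P$, then $B\sim\mathrm{Bernoulli}(\psi_d(X^0,Y))$, and then $Z$ as in Step 2.

An open halfspace can be approximated arbitrarily well in $Q_{\mathbf s}$-measure by closed halfspaces, and also by balls. These approximations to $H_{\mathbf s}$ have probability $\delta'+o(1)\ge\delta$. The coverage guarantee therefore gives, uniformly in $\mathbf s$,

$$\mathbb P_{Q_{\mathbf s}}\big(Y_{n+1}\notin\widehat C(X_{n+1}),\ B_{n+1}=1\big)\le\alpha\delta'+o(1). \tag{A.7}$$

Now construct a test on $n+1$ pairs from Assumption 3. Draw the auxiliary triples $(X_i^0,Y_i,B_i)$, add $B_i\lfloor q/2\rfloor$ modulo $q$ to the last coordinate of the $i$-th pair, and form $Z_i$. Accept on the event in (A.7). This test has size polynomial in $d$.

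For uniform pairs, the $Z_i$ have law $\Pi_d$ and are independent of the triples. The acceptance probability is then $\mathbb E_P[\phi_d\psi_d]$. Assumption 3 and (A.7) imply

$$\mathbb E_P[\phi_d\psi_d]\le\alpha\delta'+o(1).$$

*Step 4: length.* Choose $\psi_d$ to attain the supremum defining $\mathcal T_{\delta'}(\phi_d)$. Then

$$\mathcal T_\delta(\phi_d)\le(\delta'/\delta)\,\mathcal T_{\delta'}(\phi_d)\le\alpha\delta'/\delta+o(1).$$

Letting $\delta'\downarrow\delta$ gives $\limsup\mathcal T_\delta(\phi_d)\le\alpha$. By Fubini's theorem, $\mathbb E|\widehat C(X_{n+1})|=\mathbb E\int(1-\phi_d(X^0,y))\,dy$. The identity and continuity in Lemma 4 now give $\liminf\mathbb E|\widehat C(X_{n+1})|\ge L_P^{\rm triv}$. □
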